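# Particle-based Variational Inference without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned functional gradient flow (PFG) moves particles deterministically along a neural velocity field that is refitted on those same particles. Its convergence theory assumes that the network approximates the score of the current particle law. We remove this assumption and prove bounds that are polynomial in the dimension, for finitely many particles in discrete time. One class of polynomial-size tanh networks, fixed in advance, serves every smooth sub-Gaussian target with an efficiently computable gradient. We show that the particles agree with the Langevin diffusion on all efficiently computable Lipschitz statistics. Under a log-Sobolev inequality this holds at every iteration, which gives the Langevin convergence rate in max-sliced Wasserstein distance. For strongly log-concave targets, a vanishing ridge in the regularizer makes the learned transport accurate in KL divergence. Depth is necessary: on an explicit target, weight-penalized two-layer networks and RBF kernels need exponential time to find the posterior mean. Our upper bounds cover particles, network size, iterations and calls to a weak learner. They do not cover the running time of that learner.

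## 1 Introduction

Particle-based variational inference (VI) approximates a density $p_*=e^{-U}$ on $\mathbb R^d$ by interacting particles that move without noise. Stein variational gradient descent (SVGD; Liu & Wang, 2016) takes the velocity from a reproducing kernel Hilbert space. Dong et al. (2023) argued that kernels suffer from the curse of dimensionality and proposed PFG, whose velocity at the law $p$ is

$$
v=\arg\min_{f\in\mathcal F}\big\{-\mathbb E_p[\mathcal Af]+Q(f)\big\},\qquad \mathcal Af=\nabla\cdot f-f\cdot\nabla U. \tag{1}
$$

Here $\mathcal F$ may consist of neural networks, and $Q$ is a regularizer such as $\frac12\mathbb E_p\|f\|_H^2$.

Whether networks do remove the curse was left open. Dong et al. prove exponential convergence for infinitely many particles, assuming that $\mathcal F$ approximates the preconditioned field $H^{-1}\nabla\ln(p_*/p)$ along the whole run (their $[\mathbf A_3]$). There are two obstacles to a polynomial bound.

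1. After $k$ steps, the score $\nabla\ln p$ is built from all $k$ earlier networks. Nothing suggests that one network of the same size can represent it.
2. Each network is fitted on particles that earlier fits have moved, so overfitting may accumulate.

We do not approximate the score at all. With $H=I$, the first-order condition of (1) is $\mathbb E_p[v\cdot f]=\mathbb E_p[\mathcal Af]$. For $f=\nabla w$, this is the weak form of the Fokker–Planck equation tested against $w$, and it is meaningful for an empirical measure. To get one statistic right, it therefore suffices that $\mathcal F$ contain the gradient of the corresponding solution of the *backward* Kolmogorov equation. That solution does not depend on the run, and we show that small networks approximate it. We handle the second obstacle by showing that each network lowers the empirical free energy by more than its description length could explain.

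**Contributions.** Theorem 1 shows that PFG with polynomial resources follows the Langevin diffusion, uniformly in time for log-Sobolev targets. Theorem 2 gives a polynomial guarantee in KL divergence for strongly log-concave targets. Neither assumes anything about the scores along the run or any low-dimensional structure. To our knowledge, no such guarantee was known for a deterministic particle-based VI method. Theorem 3 shows that shallow classes cannot achieve the same.

## 2 Analysis

**Notations.** We write $p[f]=\int f\,dp$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms. The letters $C,c$ denote positive absolute constants, and $\mathrm{poly}$ denotes a polynomial with absolute degree and coefficients. These may change from line to line.

A fixed preconditioner $H$ becomes $I$ in the coordinates $H^{1/2}x$, and we work in those coordinates. The particles $x_0^1,\dots,x_0^n$ are independent with law $p_0=\mathcal N(0,I)$ and move by

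$$x_{k+1}^i=x_k^i+\eta v_k(x_k^i).$$

Their empirical measure is $\hat p_k$, the norm of $L^2(\hat p_k)$ is $\|\cdot\|_k$, and $t_k=k\eta$. The composition of the first $k$ updates is $\Phi_k$, and $q_k=(\Phi_k)_\#p_0$ is the law of a fresh sample sent through it. The Langevin diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$ has semigroup $P_t$. Started from $p_0$, it has law $p_t$.

### 2.1 Function class and regularization

A *dictionary* $\mathcal G$ is a finite set of at least two $C^1$ vector fields, closed under $g\mapsto-g$, with $|g|\le1$ and $\|\nabla g\|\le1$ everywhere. Let $\mathcal G_S$ consist of the fields $\pm g$ that obey these bounds, where $g$ is a feed-forward tanh network whose graph and dyadic weights can be written in $S$ bits. Skip connections are allowed. Then $|\mathcal G_S|\le2^{S+2}$, and $\mathcal G_S$ does not depend on the target.

Fix a shrinkage parameter $\nu\in(0,1)$ and set $\eta=\nu^3$. The class $\mathcal F$ consists of the sums $v=\nu(g_1+\dots+g_J)$ with $J\ge0$ and $g_j\in\mathcal G$. Such a sum has total weight $\ell=\nu J$. At step $k$ we use (1) with $p=\hat p_k$ and

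$$
Q_k(v)=\tfrac12\|v+a_kx\|_k^2+\tfrac12\nu^2\ell^2,\qquad 1\ge a_0\ge a_1\ge\dots\ge0. \tag{2}
$$

The ridge $a_k$ is used only in Theorem 2. Up to a constant, it replaces $U$ by $U_k=U+a_k|x|^2/2$. Let $\mathcal A_k$ be the corresponding operator, and put

$$e_k=\|v_k\|_k^2+\nu^2\ell_k^2,\qquad \mathcal R_k(f)=\hat p_k[\mathcal A_kf-v_k\cdot f].$$

A run is *admissible* if, for every $k$,

$$
\hat p_k[\mathcal A_kv_k]\ge\tfrac12e_k,\qquad |\mathcal R_k(g)|\le\nu+\nu^2\ell_k\quad\text{for all }g\in\mathcal G. \tag{3}
$$

Exact minimization of (1) gives an admissible run, and so does gradient boosting (Section 3.1).

### 2.2 Convergence analysis

A map $F$ on $\mathbb R^d$ has *complexity at most $N$* if, for each $j\ge1$, a Boolean circuit with at most $N8^j$ gates computes $F$ within $2^{-j}$ on the grid $2^{-j}\mathbb Z^d\cap[-2^j,2^j]^d$. Inputs and outputs are in fixed-point notation. Any map that can be evaluated on this grid to $j$ bits in time polynomial in $d$ and $j$ has complexity polynomial in $d$.

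One parameter $N\ge d$, larger than a suitable absolute constant, measures the problem.

$[\mathbf B_1]$ (Regularity) $p_*=e^{-U}$ is a probability density with $U\in C^2$ and

$$\|\nabla^2U\|\le N,\qquad U(0)\le N,\qquad|\nabla U(0)|\le N,\qquad p_*[e^{|x|^2/N}]\le e^N.$$

$[\mathbf B_2]$ (Computability) $\nabla U$ has complexity at most $N$.

$[\mathbf B_3]$ (Log-Sobolev) For some $\mu\ge1/N$ and all $p$, $\;\mathrm{KL}(p\|p_*)\le\frac1{2\mu}p[|\nabla\ln(p/p_*)|^2]$.

For example, Bayesian logistic regression with a standard Gaussian prior satisfies all three, with $N$ polynomial in $d$, the sample size and the largest feature norm.

A *test* is a 1-Lipschitz function $\varphi$ with $\varphi(0)=0$ and complexity at most $N$. We write $\varphi_M$ for its truncation to $[-M,M]$. Throughout, $\epsilon,\delta\in(0,1/2)$.

**Reusing the particles.** The first proposition controls overfitting over an infinite horizon.

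**Proposition 1.** *Assume $[\mathbf B_1]$, $\nu\le N^{-4}$ and $n\ge\nu^{-8}\ln(|\mathcal G|/\delta)$. With probability at least $1-2\delta/3$, we have $\hat p_0[|x|^2]\le2d$ and every admissible run satisfies*

$$\sum_{k\ge0}\eta e_k\le10N^2,\qquad\sup_k\hat p_k[|x|^2]\le2N^3,\qquad\sup_k\eta\ell_k\le\tfrac12.$$

*In particular, each $\Phi_k$ is a diffeomorphism, and the entire run uses $\sum_kJ_k\le\nu^{-8}$ dictionary elements.*

**What the networks must represent.** The second proposition takes the place of $[\mathbf A_3]$.

**Proposition 2.** *Assume $[\mathbf B_1]$ and $[\mathbf B_2]$. Let $M,T\ge1$ and $\alpha\in(0,1)$. There are $B,S\le\mathrm{poly}(N,M,T,1/\alpha)$ with the following property. For every test $\varphi$ there are a $C^1$ function $(\tau,x)\mapsto w_\tau(x)$ on $[0,T]\times\mathbb R^d$, whose $x$-derivatives of orders 1, 2 and 3 are bounded by $B$, and networks $g_\tau\in\mathcal G_S$ such that*

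$$|w_\tau-P_\tau\varphi_M|\le\alpha,\qquad|\partial_\tau w_\tau-\mathcal A\nabla w_\tau|\le\alpha, \tag{4}$$

$$\max\big\{|Bg_\tau-\nabla w_\tau|,\ \|B\nabla g_\tau-\nabla^2w_\tau\|\big\}\le\alpha(1+|x|). \tag{5}$$

**Convergence rate.** Combining the two propositions gives the main result.

**Theorem 1.** *Assume $[\mathbf B_1]$ and $[\mathbf B_2]$, and take $a_k\equiv0$. Let $T\ge1$, $S=(NT/\epsilon)^C$ and*

$$\mathcal G\supseteq\mathcal G_S,\qquad\nu\le1/S,\qquad n\ge\nu^{-8}\ln(|\mathcal G|/\delta).$$

*With probability at least $1-\delta$, every admissible run satisfies*

$$\sup_{\text{tests }\varphi}\big|\hat p_k[\varphi]-p_{t_k}[\varphi]\big|\le\epsilon\qquad\text{whenever }t_k\le T. \tag{6}$$

*If $[\mathbf B_3]$ also holds, then $S=(N/\epsilon)^C$ suffices for (6) to hold for all $k\ge0$. In that case*

$$\sup_{\text{tests }\varphi}\big|\hat p_k[\varphi]-p_*[\varphi]\big|\le\sqrt{2\,\mathrm{KL}(p_0\|p_*)/\mu}\;e^{-\mu t_k}+\epsilon\qquad\text{for all }k\ge0. \tag{7}$$

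With $\mathcal G=\mathcal G_S$ and $\nu=1/S$, the number of particles, the number of steps and the total network size are all polynomial.

**Remark.** Let $|\theta|=1$, and let $\phi:\mathbb R\to\mathbb R$ be any 1-Lipschitz function with $\phi(0)=0$. A lookup table shows that $\phi(\theta\cdot x)$ has complexity $\mathrm{poly}(d)$. After a polynomial enlargement of $N$, (7) therefore bounds the max-sliced Wasserstein distance $\sup_\theta W_1(\theta_\#\hat p_k,\theta_\#p_*)$, and hence the Euclidean error of the posterior mean. Some restriction on the tests is unavoidable, because approximating even a Gaussian in full $W_1$ takes exponentially many points.

**Convergence in KL divergence.** If the ridge is removed slowly, getting the single statistic $|x|^2$ right along the way forces the whole learned law to be right.

**Theorem 2.** *Assume $[\mathbf B_1]$ and $[\mathbf B_2]$, and suppose that the density proportional to $e^{-U-a|x|^2/2}$ satisfies $[\mathbf B_3]$ for every $a\ge0$. This holds if $\nabla^2U\succeq I/N$. There is $b\le\mathrm{poly}(N/\epsilon)$ such that the following is true when the method is run with $H=b^2I$. Let $S=(N/\epsilon)^C$ and*

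$$\mathcal G\supseteq\mathcal G_S,\qquad\nu\le1/S,\qquad n\ge\nu^{-C}\ln(|\mathcal G|/\delta),\qquad a_k=(1-k/K)_+,$$

*where $K\ge\nu^{-4}$ is an integer. With probability at least $1-\delta$, every admissible run satisfies*

$$\mathrm{KL}(q_k\|p_*)\le\epsilon\qquad\text{for all }k\ge K.$$

Thus greedy training on one batch of particles produces an invertible residual network of polynomial size that transports a Gaussian to the posterior, up to KL error $\epsilon$. We make no claim about KL convergence without the ridge.

## 3 PFG with Gradient Boosting

### 3.1 Algorithm

The inner loop below is boosting with shrinkage (Friedman, 2001).

> **Algorithm 1.** Draw $x_0^1,\dots,x_0^n$ from $p_0$. For $k=0,1,\dots$:
> 1. Set $v_k=0$ and $\ell_k=0$.
> 2. While the weak learner finds $g\in\mathcal G$ with $\mathcal R_k(g)>\nu+\nu^2\ell_k$, add $\nu g$ to $v_k$ and $\nu$ to $\ell_k$.
> 3. Set $x_{k+1}^i=x_k^i+\eta v_k(x_k^i)$ for all $i$.

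The weak learner must return such a $g$ whenever one exists. We treat it as an oracle, just as the analysis of Dong et al. treats the minimization in (1).

Adding $\nu g$ changes the objective by

$$-\nu\mathcal R_k(g)+\tfrac12\nu^2\|g\|_k^2+\nu^3\ell_k+\tfrac12\nu^4\le-\nu\big(\mathcal R_k(g)-\nu-\nu^2\ell_k\big).$$

So every addition lowers the objective, which preserves the first condition in (3). That condition bounds $\ell_k$, since its left side is at most linear in $\ell_k$ and its right side is at least quadratic. The loop therefore stops, and the second condition then holds because $\mathcal G=-\mathcal G$. The same calculation shows that exact minimizers satisfy (3).

### 3.2 Comparison with SVGD and two-layer networks

Let $\sigma\in C^2$ satisfy $|\sigma|,|\sigma'|,|\sigma''|\le1$, as $\tanh$ and $\cos$ do. A two-layer field of arbitrary width has the form $v(x)=\int u\,\sigma(\omega\cdot x+\beta)\,dm(u,\omega,\beta)$, where $m$ is a positive measure. Let $\|v\|_\sigma$ be the infimum of $\int|u|(1+|\omega|)^2dm$ over such representations. Consider the target

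$$p_*(x)\propto e^{-|x|^2/2-V(x)},\qquad V(x)=(1+\tanh x_1)\cos\Big(\sum_{l=2}^d\sin x_l\Big). \tag{8}$$

Since $|V|\le2$, the Holley–Stroock principle gives $\mu\ge e^{-4}$ for this target and for all its ridge tilts. Theorems 1 and 2 apply with $N=\mathrm{poly}(d)$.

**Theorem 3.** *Let $d\ge C$ and let $p_*$ be given by (8). Suppose that $\dot X_t=v_t(X_t)$ with $X_0\sim p_0$, and that for some $\lambda>0$ and all $t$ the law $q_t$ of $X_t$ satisfies*

$$\mathrm{KL}(q_t\|p_*)+\lambda\int_0^t\|v_s\|_\sigma^2\,ds\le\mathrm{KL}(p_0\|p_*). \tag{9}$$

*Then $|X_t-X_0|\le e^{-cd}$ and $p_*[x_1]-q_t[x_1]\ge c$ for all $t\le\lambda e^{cd}$.*

Since $\frac d{dt}\mathrm{KL}(q_t\|p_*)=-q_t[\mathcal Av_t]$, comparison with $v=0$ gives (9) for the infinite-particle flow (1) whenever $Q(0)=0$ and $Q\ge\lambda\|\cdot\|_\sigma^2$. This covers two-layer PFG with any inverse-polynomial penalty of this form.

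It also covers SVGD with a kernel $\int e^{i\omega\cdot(x-y)}\Lambda(d\omega)$, because Cauchy–Schwarz gives

$$\|v\|_{\cos}^2\le2\|v\|_{\mathcal H^d}^2\int(1+|\omega|)^4d\Lambda.$$

For the RBF kernel with bandwidth at least inverse-polynomial, $1/\lambda$ is polynomial in $d$.

## 4 Related Works

**Neural functional gradients.** Dong et al. (2023) and Cheng et al. (2023) assume an accurate velocity along the run. The bounds for score-based transport in Boffi & Vanden-Eijnden (2023) and Horres et al. (2026) are expressed through a score error. Zhang et al. (2024) perturb the particles with noise and prove stationarity for a smoothed objective. For diffusion models, Khelifa et al. (2026) isolate the gradient component of the score error as the observable one.

**Finite-particle SVGD.** Banerjee et al. (2025) use the entropy of the joint particle law to obtain the rate $n^{-1/2}$ in time-averaged kernel Stein discrepancy. Their Wasserstein exponents deteriorate with $d$. He et al. (2026) obtain dimension-free exponents for the expected, time-averaged law of regularized SVGD, under a source condition on the scores along the trajectory. For general targets, Balasubramanian et al. (2026) prove propagation of chaos for time averages, uniformly in the horizon, at logarithmic or iterated-logarithmic rates. Theorem 1 concerns the realized particles at every iteration.

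**Networks for equations and flows.** Jentzen et al. (2021) approximate solutions of Kolmogorov equations by freezing the noise in a Monte Carlo scheme. Proposition 2 starts from that idea. It also controls derivatives and avoids any factor exponential in $NT$. Lee et al. (2021) construct well-conditioned flows for log-concave laws padded with Gaussian coordinates, in $W_1$ and without a polynomial size bound. Dogariu & Bruna (2026) separate shallow from deep score networks. The Fourier estimate behind Theorem 3 is in the spirit of Venturi et al. (2022).

**Proof techniques.** Weak error analysis through the backward equation follows Talay & Tubaro (1990), and its stationary form is the generator method of Barbour (1990). Boosting was linked to indistinguishability by Trevisan et al. (2009). We use the description-length bound of Barron & Cover (1991), the derandomization of Adleman (1978) and the shifted grids of Ostrand (1965). The ridge schedule is a form of Gaussian cooling (Cousins & Vempala, 2018). Its analysis is related to the escorted free-energy simulations of Vaikuntanathan & Jarzynski (2008).

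## 5 Conclusion

PFG can sample without an accurate score, provided that its function class represents the backward equation. Deep networks of polynomial size do so for every target satisfying $[\mathbf B_1]$ and $[\mathbf B_2]$, while penalized shallow classes can stall for exponential time. Our exponents are large and we have not optimized them. It remains open when gradient descent can serve as the weak learner.

## A Proofs

We use two standard facts. First, $\mathrm{KL}(\cdot\|p_*)$ is nonincreasing along the Langevin diffusion. Under $[\mathbf B_3]$ it decays by the factor $e^{-2\mu t}$, and $W_2^2(p,p_*)\le\frac2\mu\mathrm{KL}(p\|p_*)$ (Bakry et al., 2014).

Second, let $dZ_s=\beta_s\,ds+\sqrt2\,dW_s$ with adapted drift, and let $X$ be the Langevin diffusion with the same initial law. Their path laws on $[0,T]$ satisfy the Girsanov bound

$$\mathrm{KL}(\mathrm{law}\,Z\,\|\,\mathrm{law}\,X)\le\tfrac14\,\mathbb E\int_0^T|\beta_s+\nabla U(Z_s)|^2ds. \tag{10}$$

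This is Proposition 1 of Lehec (2013), pushed forward by the solution map of the diffusion.

Assumption $[\mathbf B_1]$ gives

$$|\nabla U(x)|\le N(1+|x|),\qquad-N^2\le U(x)\le N(1+|x|)^2. \tag{11}$$

The lower bound holds because smoothness implies $1=\int e^{-U}\ge e^{-U(x)}(2\pi/N)^{d/2}$.

### A.1 Proof of Proposition 1

**The good event.** Encode a finite sequence of updates as a word over $\mathcal G$ and one separator symbol, omitting updates with $J=0$. Consider the words in which every update has $\eta\ell\le1/2$. Each defines a diffeomorphism $\Phi$ and a density $q=\Phi_\#p_0$.

Let $r$ be the probability density proportional to $p_*e^{|x|^2/N}$. For a fixed word, $\prod_i(r/q)(\Phi(x_0^i))$ has expectation 1. Put $\beta=\ln(8|\mathcal G|/\delta)$. By Markov's inequality, a word of length $m\ge1$ violates

$$\frac1n\sum_i\ln\frac rq\big(\Phi(x_0^i)\big)\le\frac{m\beta}n \tag{12}$$

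with probability at most $e^{-m\beta}$. Since $\sum_{m\ge1}(|\mathcal G|+1)^me^{-m\beta}\le\delta/3$, inequality (12) holds for all these words with probability at least $1-\delta/3$. A chi-squared tail bound gives $\hat p_0[|x|^2]\le2d$ with probability at least $1-\delta/3$. We work on both events.

**One step.** Suppose inductively that $\hat p_j[|x|^2]\le2N^3$ for $j\le k$ and that $\eta\ell_j\le1/2$ for $j<k$. Then

$$\|1+|x|\|_k\le N^2/4,\qquad\|\nabla U_k\|_k\le N^3/2. \tag{13}$$

By (3), $\frac12\nu^2\ell_k^2\le\hat p_k[\mathcal A_kv_k]\le N^3\ell_k$. Hence $\eta\ell_k\le2N^3\nu\le1/2$.

The eigenvalues $z$ of $\eta\nabla v_k$ satisfy $|z|\le\eta\ell_k\le1/2$, so $|\ln(1+z)-z|\le|z|^2$. Together with smoothness, this gives

$$\ln\det(I+\eta\nabla v_k)+U_k(x)-U_k(x+\eta v_k)\ge\eta\mathcal A_kv_k-2N\eta^2\ell_k^2.$$

The last term is at most $\eta e_k/4$ in size, because $8N\nu\le1$. Define the empirical free energy $F_k=\hat p_k[\ln q_k+U_k]$. The change of variables formula and (3) yield

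$$F_{k+1}\le F_k-\tfrac14\eta e_k-\tfrac12(a_k-a_{k+1})\,\hat p_{k+1}[|x|^2]. \tag{14}$$

**Closing the induction.** Let $E=\sum_{j\le k}\eta e_j$. If the word of $\Phi_{k+1}$ is empty, then $E=0$ and $\hat p_{k+1}=\hat p_0$, and the claims hold. Otherwise, since $\eta e_j\ge\nu^7J_j^2$, its length satisfies

$$m\le2\sum_{j\le k}J_j^2\le2\nu^{-7}E.$$

The assumption on $n$ gives $m\beta/n\le E/8$. Now use $\ln r\ge-U+|x|^2/N-N$ and $U\le U_{k+1}$ in (12), and then sum (14):

$$\tfrac1N\hat p_{k+1}[|x|^2]\le N+F_{k+1}+\tfrac18E\le N+F_0-\tfrac18E.$$

Since $a_0\le1$, we have $F_0\le\hat p_0[U]\le N+N\sqrt{2N}+N^2$. Thus $N+F_0\le\frac54N^2$, which gives $E\le10N^2$ and $\hat p_{k+1}[|x|^2]\le2N^3$. This completes the induction. Finally, $\sum_kJ_k\le10N^2\nu^{-7}\le\nu^{-8}$. ∎

### A.2 Estimates for the diffusion

**Lemma 1.** *Assume $[\mathbf B_1]$. Let $\varphi$ be a test and $M\ge1$.*

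*(a) $P_\tau\varphi_M$ is $NM$-Lipschitz for all $\tau\ge0$.*

*(b) Started at $x$, the diffusion satisfies $\mathbb E\sup_{s\le T}|X_s|^2\le\mathrm{poly}(N,T)(1+|x|)^2$.*

*(c) Under $[\mathbf B_3]$, $\;|P_\tau\varphi_M(x)-p_*[\varphi_M]|\le\mathrm{poly}(N)M(1+|x|)e^{-\tau/(2N)}$.*

*Proof.* (a) For $\tau\le1/N$, synchronous coupling gives the Lipschitz constant $e$. For larger $\tau$, start $X$ at $x$ and set $Z_s=X_s+(1-Ns)(y-x)$ on $[0,1/N]$. Then $Z_0=y$ and $Z_{1/N}=X_{1/N}$, and the right side of (10) is at most $N|x-y|^2$. By Pinsker's inequality, $P_{1/N}f$ is $\sqrt{2N}\sup|f|$-Lipschitz. Apply this to $f=P_{\tau-1/N}\varphi_M$.

(b) Itô's formula gives $\mathbb E\int_0^T|\nabla U(X_s)|^2ds\le U(x)-\inf U+NdT$. Apply (11), Cauchy–Schwarz for the drift and Doob's inequality for the noise.

(c) Let $q=\mathcal N(x,e^{-2\tau/N}I)$. By (a), $q[P_\tau\varphi_M]$ is within $N^2Me^{-\tau/N}$ of $P_\tau\varphi_M(x)$. By (11), $\mathrm{KL}(q\|p_*)\le\tau+\mathrm{poly}(N)(1+|x|)^2$. Entropy decay and Pinsker's inequality finish the proof. ∎

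### A.3 Proof of Proposition 2

In this proof, "polynomial" means at most $\mathrm{poly}(N,M,T,1/\alpha)$, uniformly in $\varphi$ and $\tau$.

**Step 1: smoothing.** Put $u_\tau=P_\tau\varphi_M$ and $\rho=\alpha/(N^3M)$. With $\xi\sim\mathcal N(0,I)$, define

$$w_\tau(x)=\mathbb E\,u_\tau(x+\rho\xi).$$

Differentiating the Gaussian kernel bounds the $x$-derivatives of orders 1 to 3 by a power of two $A$ with $1\le A\le CM\rho^{-3}$. Set $B=2A$.

The bounded continuous function $u$ solves $\partial_\tau u=\Delta u-\nabla U\cdot\nabla u$ in distributions. Testing against the Gaussian kernel shows that $w$ is $C^1$ and

$$(\partial_\tau w_\tau-\mathcal A\nabla w_\tau)(x)=\mathbb E\big[(\nabla U(x)-\nabla U(x+\rho\xi))\cdot\nabla u_\tau(x+\rho\xi)\big].$$

Both bounds in (4) now follow from Lemma 1(a). From here on, fix $\tau$ and write $w=w_\tau$.

**Step 2: a circuit for $w$.** We claim that, for polynomial $R$ and inverse-polynomial $\zeta$, a circuit of polynomial size computes $w$ within $\zeta$ on any dyadic grid of inverse-polynomial mesh in $[-R,R]^d$.

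Given a grid point $z$, run an Euler scheme in fixed-point arithmetic with $m$ steps of length $h=\tau/m$. Take $Y_0$ within $\varsigma$ of $z+\rho\xi$. While $|Y_i|\le R'$, take $Y_{i+1}$ within $\varsigma$ of

$$Y_i-h\nabla U(Y_i)+\sqrt2\,(W_{(i+1)h}-W_{ih}).$$

Output 0 if some $|Y_i|>R'$. Otherwise output $\varphi_M(Y_m)$ within $\varsigma$.

For fixed $(\xi,W)$, the output is computed from $z$ by a circuit of size $\mathrm{poly}(N,M,T,m,R',1/\varsigma)$, by $[\mathbf B_2]$ and the definition of a test. The rounded noise terms are constants of the circuit. A term too large to store forces an exit.

To find the mean output, let $Z$ start at $z+\rho\xi$ and be driven by $W$. Give it the drift $-\nabla U(Y_i)$ on $[ih,(i+1)h)$ until the exit, and $-\nabla U(Z)$ afterwards. Up to and including the exit index, $|Z_{ih}-Y_i|\le(m+1)\varsigma$. The right side of (10) is therefore at most

$$N^2T\big[(m+1)^2\varsigma^2+h^2N^2(1+R')^2+2dh\big].$$

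If $(m+1)\varsigma\le1$, an exit implies $\sup_s|Z_s|\ge R'-1$. Choose $R'$ by Lemma 1(b) so that the true diffusion reaches this radius with probability at most $c\zeta/M$. Then choose $m$, and then $\varsigma$, so that the two path laws are within $c\zeta/M$ in total variation and $(m+2)\varsigma\le c\zeta$. All choices are polynomial, and the mean output is within $\zeta/2$ of $w(z)$.

Average polynomially many independent copies. The logarithm of the number of grid points is polynomial. By Hoeffding's inequality and a union bound, some realization of the noise gives error at most $\zeta$ at all grid points. This proves the claim.

Finite differences of step $\kappa$ then give the entries of $\nabla w$ and $\nabla^2w$ within $C(A\kappa+\zeta/\kappa^2)$. So these derivatives also have circuits of polynomial size, at any inverse-polynomial accuracy.

**Step 3: interpolation with $d+1$ evaluations.** Fix a polynomial $R\ge(3A/\alpha)^2$. We construct a $C^1$ field $G$ that is close to $\nabla w$, together with its Jacobian, on $[-R,R]^d$. The construction uses only affine maps, products and the gate $t_+^2$. The function

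$$s(t)=2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2$$

rises from 0 to 1 on $[0,1]$ and is constant on either side. Let $r$ be a small dyadic mesh and $D=3(d+1)$. For $j=0,\dots,d$, define

$$\chi_j(t)=1-\sum_i\big[s(t-3j-Di)-s(t-3j-Di-2)\big],$$

$$c_j(t)=c_j^0+D\sum_is(t-3j-Di-1).$$

The sums run over enough consecutive integers to cover $|t|\le R/r$. The integer $c_j^0$ is chosen so that $|c_j(t)-t|\le D$ on this range.

The function $\chi_j$ takes values in $[0,1]$ and equals 1 outside the intervals $(3j+Di,\,3j+Di+3)$. These intervals are disjoint for different $j$. Wherever $\chi_j>0$, the staircase $c_j$ is a locally constant integer. Put

$$\Pi_j(x)=\prod_{l=1}^d\chi_j(x_l/r),\qquad\omega_j=\Pi_j\prod_{j'<j}(1-\Pi_{j'}),\qquad z_j(x)=r\big(c_j(x_l/r)\big)_{l\le d}.$$

Each of the $d$ coordinates lies in the intervals of at most one $j$, so some $\Pi_j(x)$ equals 1. Hence $\sum_j\omega_j=1$. Also $|\nabla\omega_j|\le Cd^{3/2}/r$ and $|z_j(x)-x|\le Cd^{3/2}r$.

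Each binary digit of $z_j$, viewed as a function on the plateaus of the staircase, extends to a $[0,1]$-valued affine combination of the same translates of $s$. Feed these digits into the circuits of Step 2, with accuracy $r^2$ on a slightly larger box. Implement AND by a product and NOT by $1-t$, so that all wires stay in $[0,1]$. Decode the outputs linearly into a vector $y_j(x)$ and a matrix $\Gamma_j(x)$, and set

$$G=\sum_j\omega_jG_j,\qquad G_j(x)=y_j(x)+\Gamma_j(x)(x-z_j(x)).$$

Where $\omega_j>0$, the digits are exact and locally constant. There $G_j$ is locally the first-order Taylor polynomial of $\nabla w$ at $z_j$, with coefficients correct within $r^2$. Thus

$$|G_j-\nabla w|\le CAd^3r^2,\qquad\|\nabla G_j-\nabla^2w\|\le CAd^{3/2}r.$$

Where $\omega_j=0$, also $\nabla\omega_j=0$, because $\omega_j$ is nonnegative and $C^1$. It follows that $G-\nabla w=\sum_j\omega_j(G_j-\nabla w)$ and its Jacobian are bounded by $CAd^6r$ on the box. An inverse-polynomial $r$ makes this at most $\alpha/4$. The number $L$ of gates is polynomial, and all weights and values on the box are bounded by some $\Omega=2^{\mathrm{poly}}$.

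**Step 4: conversion to tanh units.** Use the approximations

$$t^2\approx\frac{\tanh(1+\kappa t)+\tanh(1-\kappa t)-2\tanh1}{\kappa^2\tanh''(1)},\qquad t_+^2\approx t^2\,\frac{1+\tanh(t/\kappa)}2,$$

and obtain products by polarization. On inputs bounded by $2\Omega$, each gate is then approximated in $C^1$ within $\kappa\Omega^C$ by a bounded number of tanh units.

The exact gates have Lipschitz derivatives. Induction over the gates therefore bounds the total error in values and gradients by $\kappa\Omega^{CL}$. So it suffices to take $\ln(1/\kappa)$ polynomial. The resulting weights are at most $2^{\mathrm{poly}}$, and the same induction lets us round them to polynomially many bits. We obtain a tanh network $\tilde G$ whose value and Jacobian are within $\alpha/2$ of $\nabla w$ and $\nabla^2w$ on the box.

Finally, take $R$ to be a power of two, let $\Xi(x)=(R\tanh(x_l/R))_l$, and set $f=\tilde G\circ\Xi$. Then $|f|,\|\nabla f\|\le2A=B$ everywhere. Moreover, $|\Xi(x)-x|\le|x|^2/R$ and $\|\nabla\Xi(x)-I\|\le|x|/R$. Both errors in (5) are therefore at most

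$$\frac\alpha2+A\min\Big(2,\frac{|x|^2}R\Big)+\frac{A|x|}R\le\frac\alpha2+\frac{3A|x|}{\sqrt R}\le\alpha(1+|x|)$$

for the choice $g_\tau=f/B$. ∎

### A.4 Proof of Theorem 1

Work on the event of Proposition 1. It suffices to prove (6) with $C\epsilon$ in place of $\epsilon$.

The entropy inequality gives $p_t[|x|^2]\le N(\mathrm{KL}(p_0\|p_*)+N)\le2N^3$. Since $|\varphi-\varphi_M|\le|x|^2/M$, we may replace $\varphi$ by $\varphi_M$ with $M=N^3/\epsilon$. Take $w_\tau$ and $g_\tau$ from Proposition 2, with $\alpha$ to be chosen below.

**The weak equation.** Split $\nabla w_\tau$ into $Bg_\tau$ and a remainder. By (3), (5) and (13),

$$
\begin{aligned}
|\mathcal R_j(\nabla w_\tau)|&\le B(\nu+\nu^2\ell_j)+\alpha\,\hat p_j\big[(1+|x|)(d+|\nabla U_j|+|v_j|)\big]\\
&\le(B\nu+N^5\alpha)(1+\sqrt{e_j}).
\end{aligned} \tag{15}
$$

Fix $i\le k$ with $t_k-t_i\le T$, and put $\psi_s=w_{t_k-s}$. For $s\in[t_j,t_{j+1}]$, interpolate a particle located at $x$ at step $j$ by $x_s=x+(s-t_j)v_j(x)$. By (4),

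$$\Big|\frac d{ds}\psi_s(x_s)+\mathcal A\nabla\psi_s(x_s)-v_j(x)\cdot\nabla\psi_s(x_s)\Big|\le\alpha.$$

Replacing $x_s$ by $x$ in the last two terms costs at most $\eta B|v_j|(2N+|\nabla U|+|v_j|)$. The particle average of this cost is at most $\eta B(N^3\sqrt{e_j}+e_j)$. After the replacement, those two terms average to $\mathcal R_j(\nabla\psi_s)$. Integrating in $s$ and using (15) and Proposition 1 gives

$$\big|\hat p_k[w_0]-\hat p_i[w_{t_k-t_i}]\big|\le C(B\nu+N^5\alpha)(T+N^2). \tag{16}$$

**Finite horizon.** For $g\in\mathcal G$, let $I_g(x)=\int_0^1x\cdot g(sx)\,ds$. Since $|I_g|\le|x|$, this function has sub-Gaussian norm at most $C\sqrt d$ under $p_0$. By a union bound,

$$\max_{g\in\mathcal G}|(\hat p_0-p_0)[I_g]|\le\nu$$

with probability at least $1-\delta/3$. By (5), $|w_\tau-w_\tau(0)-BI_{g_\tau}|\le\alpha|x|(1+|x|)$. Hence, for all tests and all $\tau\le T$ simultaneously,

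$$|(\hat p_0-p_0)[w_\tau]|\le B\nu+6N\alpha.$$

Combine this with (4), with (16) for $i=0$, and with $p_{t_k}[\varphi_M]=p_0[P_{t_k}\varphi_M]$. The result is

$$|\hat p_k[\varphi_M]-p_{t_k}[\varphi_M]|\le C(B\nu+N^5\alpha)(T+N^2).$$

Choose $\alpha=\epsilon/(N^5(T+N^2))$. This fixes $B$ and the network size in Proposition 2, and neither depends on $\nu$. For a large enough exponent in $S$, the networks belong to $\mathcal G_S$ and $B\nu(T+N^2)\le\epsilon$. This proves (6).

**Infinite horizon.** Under $[\mathbf B_3]$, Lemma 1(c) gives $T\le\mathrm{poly}(N/\epsilon)$ such that

$$|p[P_\tau\varphi_M]-p_*[\varphi_M]|\le\epsilon\qquad\text{whenever }\tau\ge T-1\text{ and }p[|x|^2]\le2N^3.$$

Use the parameters above for this $T$. If $t_k>T$, choose $i$ with $t_k-t_i\in[T-1,T]$. By (4) and (16), $\hat p_k[\varphi_M]$ is within $C\epsilon$ of $\hat p_i[P_{t_k-t_i}\varphi_M]$. Both this quantity and $p_0[P_{t_k}\varphi_M]$ are within $\epsilon$ of $p_*[\varphi_M]$. Thus (6) holds for all $k$.

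Finally, $W_1(p_t,p_*)^2\le\frac2\mu e^{-2\mu t}\,\mathrm{KL}(p_0\|p_*)$ gives (7). ∎

### A.5 Proof of Theorem 2

Again it suffices to obtain the bound $C\epsilon$.

**Rescaling.** Call the original potential and parameter $U^\circ$ and $N_\circ$. Let $b$ be a power of two of order $N_\circ^2/\epsilon$. In the working coordinates,

$$U(x)=U^\circ(x/b)+d\ln b.$$

This potential satisfies the hypotheses with some $N\le\mathrm{poly}(N_\circ/\epsilon)$, and KL divergence is unchanged by the rescaling.

Let $\pi_k=e^{-U_k}/Z_k$. We have $Z_k\le1$, and a weight decreasing in $|x|$ cannot increase the mean of $e^{|x|^2/N}$. So, after a polynomial enlargement of $N$, every $\pi_k$ satisfies $[\mathbf B_1]$–$[\mathbf B_3]$.

Work on the event of Proposition 1 and define

$$\hat D_k=\hat p_k[\ln(q_k/\pi_k)]=F_k+\ln Z_k.$$

Since $a_0=1$, we have $\pi_0\propto p_0e^{-V}$, where $V=U-U(0)$ and $|V|\le N_\circ(1+|x|^2)/b$. Therefore

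$$\hat D_0=\hat p_0[V]+\ln p_0[e^{-V}]\le CN_\circ d/b\le C\epsilon.$$

**The cost of lowering the ridge.** For $k<K$, Jensen's inequality gives

$$\ln\frac{Z_{k+1}}{Z_k}=-\ln\pi_{k+1}\big[e^{-|x|^2/(2K)}\big]\le\frac{\pi_{k+1}[|x|^2]}{2K}.$$

Adding this to (14) and summing, we get for every $k\ge K$

$$\hat D_k\le\hat D_0+\frac1{2K}\sum_{j=1}^K(\pi_j-\hat p_j)[|x|^2]. \tag{17}$$

**One statistic.** Let $R\ge2$ be a power of two and put $\varphi=\min(|x|^2,R^2)/(2R)$. This function is 1-Lipschitz, is bounded by $M=R/2$, and has complexity $\mathrm{poly}(d)$. We may therefore assume that it is a test. Truncation only lowers the particle moment, so the tail bound for $\pi_j$ gives

$$(\pi_j-\hat p_j)[|x|^2]\le Ne^{N-R^2/N}+2R\,(\pi_j-\hat p_j)[\varphi].$$

Choose a polynomial $R$ that makes the first term at most $\epsilon$. Let $P^j$ be the Langevin semigroup of $\pi_j$. By Lemma 1(c) and (13), a polynomial $T$ gives

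$$|\hat p_j[P_T^j\varphi]-\pi_j[\varphi]|\le\epsilon/R\qquad\text{for all }j.$$

Apply Proposition 2 to $\pi_j$. Inequality (15) holds for the resulting $w_\tau$, and

$$|\hat p_j[\mathcal A_j\nabla w_\tau]|\le|\mathcal R_j(\nabla w_\tau)|+B\sqrt{e_j}.$$

Integrating (4) over $\tau\in[0,T]$, with the particles held fixed, gives

$$|\hat p_j[P_T^j\varphi-\varphi]|\le2\alpha+T\big[\alpha+(B\nu+N^5\alpha)(1+\sqrt{e_j})+B\sqrt{e_j}\big].$$

Take $\alpha=\epsilon/(RTN^5)$, and then $\nu\le\epsilon/(RTB)$. For some $B'\le\mathrm{poly}(N/\epsilon)$, we obtain

$$(\pi_j-\hat p_j)[|x|^2]\le C\epsilon+B'\sqrt{e_j}.$$

By Cauchy–Schwarz, Proposition 1 and $\eta K\ge1/\nu$,

$$\frac1K\sum_{j=1}^K\sqrt{e_j}\le\sqrt{\frac{10N^2}{\eta K}}\le N\sqrt{10\nu}.$$

For a large enough exponent in $S$, inequality (17) now gives $\hat D_k\le C\epsilon$ for all $k\ge K$.

**From the particles to the law.** Every $\Phi_k$ is encoded by a word with at most $\nu^{-8}$ dictionary elements and with $\eta\ell\le1/2$ in each update. There are at most $(|\mathcal G|+2)^{2\nu^{-8}}$ such words. Each satisfies

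$$|\Phi(x)-x|\le\nu^{-4},\qquad|\ln\det\nabla\Phi|\le2d\nu^{-4}.$$

With $q=\Phi_\#p_0$, the function

$$\ln\frac q{p_*}(\Phi(x))=\ln p_0(x)-\ln\det\nabla\Phi(x)+U(\Phi(x))$$

is bounded in absolute value by $\nu^{-C}(1+|x|^2)$, by (11). It is therefore sub-exponential under $p_0$, and its mean is $\mathrm{KL}(q\|p_*)$.

Bernstein's inequality and a union bound show that, with probability at least $1-\delta/3$, all these empirical means are within $\epsilon$ of their expectations. For $k\ge K$ we have $\pi_k=p_*$, so $\mathrm{KL}(q_k\|p_*)\le\hat D_k+\epsilon\le C\epsilon$. ∎

### A.6 Proof of Theorem 3

**Small correlations.** For $z\sim\mathcal N(0,1)$, let

$$\kappa=\sup_{\omega\in\mathbb R}\big|\mathbb Ee^{i\sin z+i\omega z}\big|.$$

The modulus is continuous in $\omega$, is strictly below 1 for each $\omega$, and vanishes at infinity. Hence $\kappa<1$.

Let $\partial V$ be any first or second partial derivative of $V$. It is the real part of a product of univariate factors. All but at most three of these equal $e^{i\sin x_l}$, and the others are bounded by 2. Therefore

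$$|p_0[\partial V\,e^{i\omega\cdot x}]|\le8\kappa^{d-3}\qquad\text{for all }\omega\in\mathbb R^d.$$

Consider a ridge function $f(\omega\cdot x)$ with $|f|,|f'|\le1$. Cut $f$ off linearly outside $[-R,R]$, where $R=d(1+|\omega|)$. This changes the ridge function on a set of probability at most $2e^{-d^2/2}$. The cut-off function has $H^1$ norm, and hence Fourier $L^1$ norm, at most $C\sqrt R$. For two such ridge functions, Fourier inversion gives

$$|p_0[\partial V\,f_1(\omega_1\cdot x)f_2(\omega_2\cdot x)]|\le Cd\kappa^d\sqrt{(1+|\omega_1|)(1+|\omega_2|)}.$$

Write $D_v=v\cdot\nabla$. Apply the last bound with the $f_i$ among the constant 1 and the translates of $\sigma$ and $\sigma'$. Summing over coordinates and integrating over neurons gives

$$|p_0[D_vV]|\le\gamma\|v\|_\sigma,\qquad|p_0[D_{v'}D_vV]|\le\gamma\|v'\|_\sigma\|v\|_\sigma,\qquad\gamma=Cd^3\kappa^d.$$

The norm $\|v\|_\sigma$ bounds $v$ and its first two derivatives, and the first three derivatives of $V$ are at most $Cd^{3/2}$. So, pointwise,

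$$|D_{v''}D_{v'}D_vV|\le Cd^{3/2}\|v''\|_\sigma\|v'\|_\sigma\|v\|_\sigma.$$

**The flow stalls.** Put $\ell(t)=\int_0^t\|v_s\|_\sigma\,ds$, which bounds $|X_t-X_0|$. Apply the identity

$$f(X_t)=f(X_0)+\int_0^t(D_{v_s}f)(X_s)\,ds$$

three times, starting from $f=V$. This gives

$$|q_t[V]-p_0[V]|\le\gamma\ell+\gamma\ell^2+Cd^{3/2}\ell^3.$$

We also have $\mathrm{KL}(q_t\|p_*)-\mathrm{KL}(p_0\|p_*)=\mathrm{KL}(q_t\|p_0)+q_t[V]-p_0[V]$. By (9) and Cauchy–Schwarz,

$$\frac{\lambda\ell^2}t\le\gamma\ell+\gamma\ell^2+Cd^{3/2}\ell^3.$$

For large $d$ we have $\gamma<1$. If $\ell(t)=\sqrt\gamma$, the last inequality forces $t\ge\lambda/(Cd^{3/2}\sqrt\gamma)$. Since $\ell$ is continuous and starts at 0, it follows that $\ell(t)\le\sqrt\gamma\le e^{-cd}$ for $t\le\lambda e^{cd}$. In particular, $|q_t[x_1]|\le e^{-cd}$.

**The posterior mean.** For every integer $m\ne0$, $|\mathbb Ee^{im\sin z}|<1$. So under $p_0$, the sum $\sum_{l\ge2}\sin x_l$ converges modulo $2\pi$ to the uniform law as $d\to\infty$. Let

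$$I_0(a)=\frac1{2\pi}\int_0^{2\pi}e^{-a\cos\theta}\,d\theta,$$

which is strictly increasing for $a\ge0$. Dominated convergence gives

$$p_*[x_1]\longrightarrow\frac{\mathbb E[z\,I_0(1+\tanh z)]}{\mathbb E[I_0(1+\tanh z)]}>0.$$

Hence $p_*[x_1]-q_t[x_1]\ge c$ for all large $d$ and all $t\le\lambda e^{cd}$. ∎
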